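\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Cost-Bandwidth Tradeoff at Minimum Storage: When Linear Codes Escape Exponential Sub-Packetization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a generalized minimum storage regenerating (GMSR) code, any $k$ of $n$ nodes recover the file. A lost node is rebuilt from $d_1$ cheap and $d_2$ expensive helpers, each cheap helper sends $k'$ times as much as an expensive one, and the cut-set bound is met with equality. For $k'=1$, fixed $n-k$ and more than $k$ helpers, linear exact repair is known to need a number of symbols per node, or sub-packetization, that is exponential in $k$. The existing constructions for $k'>1$ inherit this size.

We study linear exact repair from more than $k$ helpers, for fixed $n-k$ and any fixed rational $k'>1$. If $d_1=k$, we construct codes that meet the cut-set bound exactly with sub-packetization $k^{O(\log\log k)}$, and we prove that $\sqrt{k}$ is necessary. One more cheap helper makes this impossible: for $d_1>k$ the least sub-packetization is $2^{\Theta(k)}$. If $k-d_1$ is a positive constant and cheap helpers send less than they store, it is $\Theta(\log k)$. The constructions repair every node from any choice of cheap and expensive helpers. Their constants are large, so the gains are asymptotic.
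\end{abstract}

\section{Introduction}
A distributed storage system has to replace its failed nodes, and every replacement draws data from the survivors. Dimakis et al.~\cite{dim} determined how small this traffic can be. Codes that reach their cut-set bound at the smallest node size are called minimum storage regenerating (MSR) codes. In such a code all helpers send the same amount.

Akhlaghi, Kiani and Ghanavati~\cite{akg} observed that helpers may charge different prices. In their model $d_1$ cheap helpers send $\beta_1=k'\beta_2$ symbols each and $d_2$ expensive helpers send $\beta_2$ each. They derived the resulting tradeoff between cost and bandwidth, and named the codes at its minimum storage end GMSR codes. Their achievability argument lets the new node differ from the lost one. Exact repair at the GMSR point was later obtained by stacking MSR codes with different numbers of helpers~\cite{lmdw,pb}.

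Exact repair forces each node to be cut into many symbols. Alrabiah and Guruswami~\cite{ag} proved that, for fixed redundancy, this sub-packetization is exponential in $k$ for every linear MSR code. A stack that contains such a code is therefore exponential too. The known way out is to give up the cut-set bound. The $\varepsilon$-MSR codes of~\cite{rtge,rrt} have logarithmic sub-packetization, but they allow every helper to exceed the bound by a factor $1+\varepsilon$.

This paper asks how far the sub-packetization can be lowered while staying exactly on the tradeoff of~\cite{akg}. We consider linear codes with fixed redundancy and fixed $k'>1$. With exactly $k$ cheap helpers, the exponential barrier disappears however close $k'$ is to one, and $k^{O(\log\log k)}$ symbols per node suffice. With more than $k$ cheap helpers, we prove that the barrier holds for every linear code, stacked or not. With $k-O(1)$ cheap helpers, but fewer than $k$, the size drops to $O(\log k)$. To our knowledge, none of these three statements has appeared before.

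Section~\ref{sec:back} collects the facts that we use. Section~\ref{sec:model} states the problem and the main theorem, and explains where the methods come from. Sections~\ref{sec:A} and~\ref{sec:B} treat the two scenarios of~\cite{akg}. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:con} lists the gaps that remain. The theorems are proved in the Appendix.

\section{Background}\label{sec:back}
\subsection{MDS Array Codes}
Write $[n]=\{1,\dots,n\}$ and let $F$ be a finite field. An $(n,k,\alpha)$ \emph{MDS array code} is an $F$-linear subspace of $(F^\alpha)^n$ whose projection onto any $k$ of the $n$ blocks is bijective. Node $j$ stores block $c_j$. The file has $M=k\alpha$ symbols, and $\alpha$ is the \emph{sub-packetization}.

All repairs in this paper are linear and exact. Each helper sends $F$-linear functions of its block, and the newcomer computes the lost block linearly from them. These functions may depend on the failed node and on the choice of helpers.

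Two of our constructions use the following form of the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:gv}
Let $n\ge2$ and $D\ge1$ be integers, $\mu=\lceil\log_2n\rceil$ and $w=D\mu$. There are words $\sigma_1,\dots,\sigma_n\in[6D]^w$ of which any two agree in fewer than $\mu$ positions.
\end{lemma}
\begin{proof}
Choose the words greedily. Each one excludes at most a fraction $\binom{w}{\mu}(6D)^{-\mu}\le2^{-\mu}\le1/n$ of all words.
\end{proof}

\subsection{Regenerating Codes}
Let $k<d\le n-1$ and put
\[
s=d-k+1\ge2 .
\]
An MSR code with $d$ helpers is an MDS array code in which any node can be repaired from any $d$ others, each sending $\alpha/s$ symbols. Li, Wang, Hu and Ye~\cite{lwhy} construct such codes, for all these $(n,k,d)$ and over every sufficiently large finite field, with
\begin{equation}\label{eq:lwhy}
\alpha=s^{\lceil n/s\rceil}.
\end{equation}
In the other direction, the theorem of~\cite{ag}, applied to any $d+1$ nodes, shows that every linear MSR code satisfies
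\begin{equation}\label{eq:ag}
\alpha\ge\exp\big((k-1)/(4s)\big).
\end{equation}
We use \eqref{eq:lwhy} in one proof and \eqref{eq:ag} only for comparison.

\section{Problem Formulation and the Proposed Method}\label{sec:model}
Let $d=d_1+d_2$ with $d_1,d_2\ge1$ and $k<d\le n-1$. Let $k'=\kappa_1/\kappa_2>1$ be a rational number in lowest terms.

An MDS array code is a \emph{GMSR code} if there are integers $\beta_1=k'\beta_2$ with two properties. First, for every node $f$ and all disjoint sets $K,E\subseteq[n]\setminus\{f\}$ with $|K|=d_1$ and $|E|=d_2$, node $f$ can be repaired with at most $\beta_1$ symbols from each node of $K$ and at most $\beta_2$ from each node of $E$. Second, the cut-set bound of~\cite{akg} holds with equality:
\begin{equation}\label{eq:gmsr}
\alpha=\begin{cases}(d_1-k+1)\beta_1+d_2\beta_2,& d_1\ge k,\\ s\beta_2,& d_1<k.\end{cases}
\end{equation}
Let $\alpha^*$ be the least sub-packetization of a GMSR code with parameters $(n,k,d_1,d_2,k')$, over all finite fields.

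As in~\cite{pb}, any node may be cheap in one repair and expensive in the next. One may instead fix disjoint sets $\mathcal S_1,\mathcal S_2$ of cheap and expensive nodes, with $|\mathcal S_1|>d_1$ and $|\mathcal S_2|>d_2$. Our lower bounds use only repairs with $K\subseteq\mathcal S_1$ and $E\subseteq\mathcal S_2$, so all results hold in that model as well.

\begin{theorem}\label{thm:main}
Fix $n-k$ and a rational $k'>1$, and let $k\to\infty$ with $k<d\le n-1$. For linear exact repair:
\begin{enumerate}
\item if $d_1>k$, then $\alpha^*=2^{\Theta(k)}$;
\item if $d_1=k$, then $\sqrt k\le\alpha^*\le k^{O(\log\log k)}$;
\item if $d_1<k$ and $k'<s$, then
\[
\log\alpha^*=\Theta(k-d_1+\log\log k),
\]
and $\alpha^*=\Theta(\log k)$ when $k-d_1$ is also fixed.
\end{enumerate}
\end{theorem}

The condition $k'<s$ says that $\beta_1<\alpha$. Theorem~\ref{thm:main} follows from the non-asymptotic Theorems~\ref{thm:eq}--\ref{thm:lt} below.

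For $d_1=k$ we use a Reed--Solomon code over a ring. Repair through parity checks given by low-degree polynomials follows~\cite{gw,yb}. In the MSR codes of~\cite{yb}, each node acts on its own coordinate of an index set, which is why that set has exponential size. We assign the nodes nearly orthogonal directions in a space of dimension $O(\log n)$. This idea comes from the construction of graphs with many large induced matchings by Fischer et al.~\cite{fln}, as refined in~\cite{gkk}. By itself it gives only an approximate repair. The additional observation is that, with exactly $k$ cheap helpers, the entire error can be moved onto those helpers without leaving the line~\eqref{eq:gmsr}.

For $d_1>k$ we show that the cheap helpers alone must rebuild a fixed fraction of the lost node with no waste. As in~\cite{twb}, this yields invariant subspaces, and as in~\cite{ag} we count linear maps. The argument of~\cite{ag} needs the images of each subspace to fill the whole space, which fails here. We replace it by a potential defined on filtrations, similar to the weights used in Harder--Narasimhan theory.

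For $d_1<k$ we stack base codes along an outer code of large distance, as in~\cite{rtge,rrt}. The new requirement is that any $d_2$ helpers must be able to send exactly $\alpha/s$ symbols each. We meet it with a base code built from exterior and tensor powers, which were used for other regenerating codes in~\cite{dlw}.

\section{Scenario A: $d_1\ge k$}\label{sec:A}
We begin with $d_1=k$. Here $s=d_2+1$, and \eqref{eq:gmsr} reads $\alpha=\beta_1+d_2\beta_2$. Put
\begin{equation}\label{eq:eps}
\epsilon=\frac12\Big(\frac1s-\frac1{k'+d_2}\Big)>0 .
\end{equation}
Let $L$ be the least multiple of $\kappa_1+d_2\kappa_2$ with $L\ge s/\epsilon$, and let $D=\lceil2L/\epsilon\rceil$. These numbers depend only on $d_2$ and $k'$.

Take $\mu$, $w$ and the words $\sigma_j$ from Lemma~\ref{lem:gv}, and put $m=6Dw$ and $q=sw$. Replace each letter of $\sigma_j$ by the corresponding unit vector of length $6D$. This gives vectors $u_j\in\{0,1\}^m$ with
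\begin{equation}\label{eq:orth}
\langle u_j,u_j\rangle=w,\qquad 0\le\langle u_i,u_j\rangle<\mu\quad(i\ne j).
\end{equation}
Choose distinct $\lambda_1,\dots,\lambda_n\in F$ and define
\begin{align*}
\mathcal R&=F[z,y_1,\dots,y_m]/(z^L,\,y_1^q-1,\dots,y_m^q-1),\\
a_j&=\lambda_j+zy^{u_j}\in\mathcal R ,
\end{align*}
where $y^g=y_1^{g_1}\cdots y_m^{g_m}$. The file is a polynomial $p\in\mathcal R[X]$ of degree less than $k$, and node $j$ stores
\begin{equation}\label{eq:codeA}
c_j=p(a_j).
\end{equation}

\begin{theorem}\label{thm:eq}
Let $d_1=k$. For every $n>d$ and every finite field with at least $n$ elements, \eqref{eq:codeA} is a GMSR code with
\[
\alpha=L\,(sD\mu)^{6D^2\mu},\qquad\mu=\lceil\log_2n\rceil .
\]
For fixed $d_2$ and $k'>1$ this is $n^{O(\log\log n)}$. Conversely, $\alpha^*\ge\sqrt k$.
\end{theorem}

The helpers of this code compute before they send. If they are not allowed to, induced matchings become unavoidable.

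\begin{proposition}\label{prop:rs}
Let $d_1=k$, and suppose that every helper of a GMSR code sends a subset of its stored symbols. Then some bipartite graph with $\alpha$ vertices on each side is the edge-disjoint union of $k$ induced matchings of size $\alpha/(k'+d_2)$.
\end{proposition}

Ruzsa and Szemer\'edi~\cite{rs} proved that an $N$-vertex graph which is a union of at most $N$ induced matchings has $o(N^2)$ edges. For such codes, with $d_2$ and $k'$ fixed, it follows that $\alpha/k\to\infty$.

The picture changes when there is even one more cheap helper.

\begin{theorem}\label{thm:gt}
Let $d_1>k$, $s_1=d_1-k+1$ and $\tau=\alpha/\beta_1=s_1+d_2/k'$. Then
\[
s_1^{(k-1)/(2\tau)}\le\alpha^*\le\kappa_1d_2\,\tau^{1+4n/\tau}.
\]
If $\tau$ is an integer, then $\alpha^*\le d_2\,\tau^{\lceil n/\tau\rceil}$.
\end{theorem}

\subsection{Comparison between GMSR and MSR when $d_1=k$}
Let $C_1$ and $C_2$ be the prices per symbol of the cheap and expensive helpers. By~\cite{akg}, the GMSR point costs less than the MSR point when $C_2/C_1>k$. Its bandwidth is at most $k'$ times the MSR bandwidth, because $\beta_2<\alpha/s$.

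The stack in~\cite{pb} contains an MSR code with $d$ helpers, so it obeys \eqref{eq:ag} for every $k'$. Theorem~\ref{thm:eq} shows that, for fixed redundancy, exponential growth is necessary only at the endpoint $k'=1$ of the curve.

\subsection{Comparison between GMSR and MSR when $d_1>k$}
Now the stack in~\cite{pb} also contains an MSR code with $d_1$ helpers. It therefore has $\alpha\ge\exp((k-1)/(4s_1))$, however many expensive helpers there are. By Theorem~\ref{thm:gt}, the true exponent tends to zero as $d_2/k'$ grows, although it is positive for all fixed parameters. When $\tau$ is bounded by a fixed power of $s_1$, the two exponents in Theorem~\ref{thm:gt} agree up to a constant factor.

\section{Scenario B: $d_1<k$}\label{sec:B}
Put $r=n-k$ and $\nu=n-d_1$. Let $D$ now be the least multiple of $\kappa_2$ with $D\ge(s-1)/(k'-1)$, and let $m=6D\nu$. Choose distinct $\lambda_1,\dots,\lambda_n\in F$.

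We first attach a base code to any colouring of the nodes with $6D$ colours. Let $W=F^m$ be the direct sum of one copy of $F^\nu$ for each colour. Let $v_j\in W$ be the vector $(1,\lambda_j,\dots,\lambda_j^{\nu-1})$, placed in the summand of the colour of $j$. Let $U$ be a space with basis $b_t$, $r-s<t<r$, so that $\dim U=s-1$. Define
\[
V=\bigoplus_{i=0}^m\Lambda^iW\otimes U^{\otimes i},\qquad\dim V=s^m .
\]
For $r-s<t<r$, define $N_{j,t}:V\to V$ by
\[
N_{j,t}(\omega\otimes\xi)=(v_j\wedge\omega)\otimes(b_t\otimes\xi).
\]
For $0\le t\le r-s$, put $N_{j,t}=0$. Node $j$ stores a linear functional $c_j\in V^*$, subject to
\begin{equation}\label{eq:codeB}
\sum_{j=1}^nc_j\big(\lambda_j^tx+N_{j,t}x\big)=0\qquad(x\in V,\ 0\le t<r).
\end{equation}

The full code is a stack of $w$ independent base codes. In the $i$th one, node $j$ is coloured by the $i$th letter of the word $\sigma_j$ from Lemma~\ref{lem:gv}.

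\begin{theorem}\label{thm:lt}
Let $d_1<k$. Over every finite field with at least $n$ elements, this stack is a GMSR code with
\[
\alpha=D\lceil\log_2n\rceil\,s^{6D(n-d_1)} .
\]
Conversely, $\alpha^*\ge s^{(k-d_1-1)/(2s)}$. If $k'<s$, then also $\alpha^*\ge\log(d_1+1)/\log(3s)$.
\end{theorem}

This gives part 3) of Theorem~\ref{thm:main}. If $d_1\ge k/2$, the two lower bounds supply the two terms. If $d_1<k/2$, the first bound alone suffices.

\subsection{Comparison between GMSR and MSR when $d_1<k$}
In this scenario the extra symbols from the cheap helpers save nothing at the expensive ones, and~\cite{akg} accordingly recommends $k'=1$. Theorem~\ref{thm:lt} shows that they do have a use. For fixed $n-d_1$, any fixed excess at the cheap helpers lowers the sub-packetization from exponential to logarithmic, while the expensive helpers stay at the minimum $\alpha/s$.

\section{Numerical Results}\label{sec:num}
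The Scenario A example of~\cite{akg} has $s_1=4$ and $d_2=6$. We keep these values, take $n=d+1$ and let $k$ grow. Table~\ref{tab} lists the limits of the bounds on $(\log_2\alpha^*)/k$ from Theorem~\ref{thm:gt}, rounded outwards. For comparison, the stack in~\cite{pb} has exponent at least $0.5$ when it is built from the same codes~\eqref{eq:lwhy}.

\begin{table}[h]
\centering
\caption{Exponents for $d_1=k+3$ and $d_2=6$}\label{tab}
\begin{tabular}{cccc}
\hline
$k'$ & $\tau$ & lower bound & upper bound\\
\hline
$6/5$ & 9 & 0.111 & 0.353\\
2 & 7 & 0.142 & 0.402\\
3 & 6 & 0.166 & 0.431\\
6 & 5 & 0.200 & 0.465\\
\hline
\end{tabular}
\end{table}

The constants in the other two constructions are large, and we have not optimized them. For $(n,k,d_1,d_2)=(256,254,253,2)$ and $k'=3/2$, Theorem~\ref{thm:lt} gives $\alpha=2^{40}$, while \eqref{eq:ag} requires $\alpha>2^{45}$ of an MSR code. For $d_1=k=n-2$, $d_2=1$ and $k'=3$, Theorem~\ref{thm:eq} has $L=16$ and $D=256$. At $n=2^{32}$ it gives $\log_2\alpha<1.8\cdot10^8$, while \eqref{eq:ag} requires $\log_2\alpha>7.7\cdot10^8$. These codes establish rates of growth and are not proposals for deployment.

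\section{Conclusion}\label{sec:con}
For linear exact repair with fixed redundancy, more than $k$ helpers and a fixed rational $k'>1$, the GMSR point can be attained with sub-packetization $2^{o(k)}$ exactly when $k-o(k)\le d_1\le k$. In particular, the jump to exponential size occurs between $d_1=k$ and $d_1=k+1$, inside Scenario A.

Two gaps remain. For $d_1=k$ we have not decided whether polynomial sub-packetization is possible. The factor $\log\log k$ in our exponent comes from the modulus $q=\Theta(\log n)$. For $d_1>k$ the two exponents differ by a factor $O(\log\tau/\log s_1)$. Our lower bounds say nothing about nonlinear codes.

\section{Appendix}
The lower bounds share some notation. Restrict the code to a set $P$ of $d+1=k+s$ nodes. Let $\Gamma$ be the space of its parity checks, that is, of tuples $(\psi_i)_{i\in P}$ of linear functionals on $F^\alpha$ with $\sum_i\psi_i(c_i)=0$ on all codewords. Write $\pi_i$ for the projection onto component $i$.

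We have $\dim\Gamma=s\alpha$, and a check supported on $k$ nodes is zero. Hence \emph{any $s$ components of a check may be prescribed freely, and they determine it}.

A repair of $f\in P$ from the other nodes of $P$ expresses each symbol of $c_f$ by a check. These $\alpha$ checks span a space $T_f\subseteq\Gamma$. The map $\pi_f$ is bijective on $T_f$, and for $i\ne f$ the space $\pi_iT_f$ lies in the span of the functionals sent by node $i$.

\subsection{The result for $d_1=k$: construction}
The monomials $z^ly^g$ with $0\le l<L$ and $g\in\mathbb Z_q^m$ form a basis of $\mathcal R$, so $\alpha=Lq^m$. By the choice of $L$, the numbers $\beta_2=\alpha/(k'+d_2)$ and $\beta_1=k'\beta_2$ are integers. They satisfy \eqref{eq:gmsr}.

For $i\ne j$, the element $a_i-a_j$ is a nonzero scalar plus a nilpotent, so it is a unit. Lagrange interpolation at the $a_j$ is therefore valid over $\mathcal R$, and the code is MDS.

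Fix $f$, $K$ and $E$, and put $P=\{f\}\cup K\cup E$.

\emph{Step 1: the checks.} Put $\tilde c_i=c_i/\prod_{j\in P\setminus\{i\}}(a_i-a_j)$. If $h\in\mathcal R[X]$ has degree less than $s$, then $\deg(hp)\le|P|-2$. Interpolating $hp$ on $P$ and taking the coefficient of $X^{|P|-1}$ gives
\[
\sum_{i\in P}h(a_i)\tilde c_i=0 .
\]
Let $h_0=\prod_{e\in E}(X-a_e)$, which has degree $s-1$, and let $h_e=h_0/(X-a_e)$. Put $x_i=h_0(a_i)\tilde c_i$ for $i\in K\cup\{f\}$, and $x_e=h_e(a_e)\tilde c_e$ for $e\in E$. For every $i\in P$, the element $x_i$ is a known unit times $c_i$. The checks given by $h_0$ and $h_e$ are
\begin{align}
x_f&=-\sum_{j\in K}x_j,\label{eq:c1}\\
\frac{x_f}{a_f-a_e}&=-x_e-\sum_{j\in K}\frac{x_j}{a_j-a_e}\qquad(e\in E).\label{eq:c2}
\end{align}

\emph{Step 2: windows.} Define the \emph{position} of $z^ly^g$ to be $\langle g,u_f\rangle\in\mathbb Z_q$. Since $u_f$ has an entry equal to 1, each position is held by $\alpha/q$ monomials. Put $\Delta=L\mu$, so that $2\Delta\le\epsilon w$.

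For $v\in\mathcal R$ and $i=0,1,2$, let $[v]_i$ be the list of coefficients of $v$ at the positions $-i\Delta,\dots,w-1$ modulo $q$. Each list has at most $(1+\epsilon)\alpha/s$ entries.

Let $\mathcal R_f$ be the $F$-algebra generated by 1 and the elements $zy^{u_j}$ with $j\ne f$. For distinct $i,j\ne f$ it contains $a_i-a_j$, and by a finite geometric series it contains the inverse too. Any product of $L$ of the elements $zy^{u_j}$ is zero. By \eqref{eq:orth}, $\mathcal R_f$ is therefore spanned by monomials with positions in $\{0,\dots,\Delta\}$. Thus, for $b\in\mathcal R_f$ and $i=0,1$,
\begin{equation}\label{eq:local}
[bv]_i\ \text{is a linear function of}\ [v]_{i+1}.
\end{equation}

Define the following spaces of $F$-linear functionals on $\mathcal R$. Let $S$ be spanned by the entries of $v\mapsto[v]_2$. For $e\in E$, let $R_e$ be spanned by the entries of $v\mapsto[v/(a_f-a_e)]_1$. Each of these $s$ spaces has dimension at most $(1+\epsilon)\alpha/s$.

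\emph{Step 3: these spaces span almost everything.} We claim that
\begin{equation}\label{eq:span}
\dim\Big(S+\sum_{e\in E}R_e\Big)\ge(1-\epsilon)\alpha .
\end{equation}
Let $v$ be annihilated by $S$ and all $R_e$, and put $v'=v/h_0(a_f)$. For $0\le t<s$, interpolation on $E$ gives
\[
(X-\lambda_f)^t=\gamma h_0+\sum_{e\in E}\gamma_eh_e,\qquad
\gamma_e=\frac{(a_e-\lambda_f)^t}{h_e(a_e)}\in\mathcal R_f ,
\]
where $\gamma=1$ if $t=s-1$ and $\gamma=0$ otherwise. Substitute $X=a_f$ and multiply by $v'$:
\[
z^ty^{tu_f}v'=\gamma v+\sum_{e\in E}\gamma_e\frac{v}{a_f-a_e}.
\]
By \eqref{eq:local}, we obtain $[z^ty^{tu_f}v']_0=0$ for $0\le t<s$.

Consider a monomial $z^ly^g$ with $l\le L-s$. Multiplication by $z^ty^{tu_f}$ keeps it nonzero and adds $tw$ to its position, and no other monomial has the same image. Since $q=sw$, some $t<s$ brings the position into $\{0,\dots,w-1\}$. So this monomial has coefficient zero in $v'$. Hence $v'$ lies in a fixed space of dimension $(s-1)q^m\le\epsilon\alpha$, which proves \eqref{eq:span}.

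\emph{Step 4: exact dimensions.} Build the sum in \eqref{eq:span} by starting with $S$ and adding the $R_e$ one at a time. Each of the $s$ spaces raises the dimension by at most $(1+\epsilon)\alpha/s$. So each raises it by at least
\[
(1-\epsilon)\alpha-\frac{s-1}{s}(1+\epsilon)\alpha\ \ge\ \Big(\frac1s-2\epsilon\Big)\alpha=\beta_2 ,
\]
where the equality is \eqref{eq:eps}.

We can therefore choose subspaces $R'_e\subseteq R_e$ of dimension $\beta_2$ such that the sum $S+\sum_eR'_e$ is direct. Extend $S$ to a complement $S'$ of $\bigoplus_eR'_e$ in the space of all functionals on $\mathcal R$. Then $\dim S'=\alpha-d_2\beta_2=\beta_1$.

\emph{Step 5: the repair.} Each $j\in K$ sends $\psi(x_j)$ for $\psi$ in a basis of $S'$. By \eqref{eq:c1}, the newcomer learns $\psi(x_f)$ for all $\psi\in S'$. Since $S\subseteq S'$, it also learns $[x_j]_2$. By \eqref{eq:local}, it then knows $[x_j/(a_j-a_e)]_1$ for all $j\in K$ and $e\in E$.

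Each $\psi$ in a basis of $R'_e$ has the form $\psi(v)=\psi'(v/(a_f-a_e))$, where $\psi'$ is a linear combination of the entries of $[\,\cdot\,]_1$. Node $e$ sends these $\beta_2$ symbols $\psi'(x_e)$. Applying $\psi'$ to \eqref{eq:c2} gives $\psi(x_f)$.

The newcomer now knows every functional of $x_f$, and hence $c_f$.\hfill$\square$

\subsection{The result for $d_1=k$: lower bounds}
Let $P=\Omega\cup E$, where $\Omega$ consists of $k+1$ cheap nodes and $E$ of $d_2$ expensive ones. Fix $e\in E$. Let $\Gamma_0$ consist of the checks that vanish on $E$, and $\Gamma_1$ of those that vanish on $E\setminus\{e\}$. These spaces have dimensions $\alpha$ and $2\alpha$.

For $i\in\Omega$, the map $\pi_i$ is bijective on $\Gamma_0$. Define
\[
B_i=(\pi_i|_{\Gamma_0})^{-1}\pi_i:\ \Gamma_1\to\Gamma_0 .
\]
Each $B_i$ is the identity on $\Gamma_0$.

For $f\in\Omega$, put $T_f^0=T_f\cap\Gamma_0$ and $T_f^1=T_f\cap\Gamma_1$. Vanishing at one expensive node imposes at most $\beta_2$ conditions on $T_f$. Hence $\dim T_f^0\ge\beta_1$ and $\dim T_f^1\ge\beta_1+\beta_2$.

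Let $i\in\Omega\setminus\{f\}$. Then $\dim\pi_iT_f\le\beta_1$, and $\pi_i$ is injective on $T_f^0$. So $\dim T_f^0=\beta_1$ and $\pi_iT_f=\pi_iT_f^0$, which gives
\begin{equation}\label{eq:align}
B_iT_f^1\subseteq T_f^0\qquad(i\ne f).
\end{equation}
On the other hand, $B_f$ is injective on $T_f^1$, so $B_fT_f^1\not\subseteq T_f^0$.

Thus no $B_f$ is a linear combination of the other $B_i$; compare the independence argument in~\cite{gtc}. The maps $\Gamma_1\to\Gamma_0$ that act as a scalar on $\Gamma_0$ form a space of dimension $\alpha^2+1$. Therefore $k+1\le\alpha^2+1$, which completes the proof of Theorem~\ref{thm:eq}.\hfill$\square$

\begin{proof}[Proof of Proposition~\ref{prop:rs}]
Fix $o\in\Omega$ and put $\Gamma'=\Gamma_1\cap\ker\pi_o$. Give $\Gamma'$ the coordinates of node $e$ through $\pi_e$, and give $\Gamma_0$ those of node $o$ through $\pi_o$. Then each $B_i|_{\Gamma'}$ is an $\alpha\times\alpha$ matrix.

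Let $f\in\Omega\setminus\{o\}$. The space $T'_f=T_f\cap\Gamma'$ has dimension at least $\dim T_f^1-\beta_1\ge\beta_2$. It is therefore the coordinate subspace on the set $X_f$ of the $\beta_2$ symbols sent by $e$. Likewise, $T_f^0$ is the coordinate subspace on the symbols sent by $o$. Let $Y_f$ be the set of symbols that $o$ does not send.

By \eqref{eq:align}, the $Y_f\times X_f$ submatrix of $B_i$ is zero for $i\ne f$. That of $B_f$ has rank $\beta_2$, because $B_f$ is injective on $T_f^0\oplus T'_f$ and fixes $T_f^0$. Its nonzero entries therefore contain a matching of size $\beta_2$. The matching chosen for any other node has no edge in $Y_f\times X_f$. So the $k$ matchings are edge-disjoint, and each is induced in their union.
\end{proof}

\subsection{The result for $d_1>k$}
The next lemma covers optimal repair of only a part of each node.

\begin{lemma}\label{lem:partial}
Let $t\ge2$, $\beta\ge1$ and $m\ge0$. Let $\Gamma$ be a space of tuples with $t+m+1$ components in an $\alpha$-dimensional space $V$, such that the projection onto any $t$ components is bijective. Suppose that for each component $f$ there is a subspace $T_f\subseteq\Gamma$ with $\dim\pi_fT_f\ge t\beta$ and $\dim\pi_iT_f\le\beta$ for all $i\ne f$. Then
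\[
\alpha^2\ge t^{m\beta/\alpha}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: invariant subspaces.} Name the components $p_1,\dots,p_t$ and $0,1,\dots,m$. Let $\Gamma^u$ consist of the tuples that vanish at every $p_v$ with $v\ne u$. For $0\le i\le m$, the map $\pi_i$ is bijective on $\Gamma^u$. Define invertible maps of $V$ by
\[
G_{i,u}=\pi_i(\pi_0|_{\Gamma^u})^{-1},\qquad A_{i,u}=G_{i,1}^{-1}G_{i,u}.
\]

Let $f\in[m]$. The space $T_f$ has dimension at least $t\beta$. It embeds in $\prod_u\pi_{p_u}T_f$, which has dimension at most $t\beta$. So the embedding is onto, and $T_f=\bigoplus_u(T_f\cap\Gamma^u)$, with each summand of dimension $\beta$.

For $i\in\{0,\dots,m\}\setminus\{f\}$, the map $\pi_i$ must send each summand onto $\pi_iT_f$. The images of the summands under $\pi_f$ must be independent. With $S_f=\pi_0T_f$, which has dimension $\beta$, this says that
\begin{equation}\label{eq:family}
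A_{i,u}S_f=S_f\ \ (i\ne f),\qquad\sum_{u=1}^tA_{f,u}S_f\ \text{is direct}.
\end{equation}

\emph{Step 2: a rank inequality.} For $0\le i\le m$, let $\mathcal A_i$ be the algebra generated by the identity and all $A_{j,u}$ with $1\le j\le i$. For a subspace $U\subseteq V$, put
\[
\varphi_i(U)=\dim\mathcal A_i|_U,\qquad\mathcal A_i|_U=\{A|_U:A\in\mathcal A_i\}.
\]
The annihilator of $U+U'$ in $\mathcal A_i$ is the intersection of the annihilators of $U$ and $U'$. The annihilator of $U\cap U'$ contains their sum. Hence
\begin{equation}\label{eq:submod}
\varphi_i(U+U')\le\varphi_i(U)+\varphi_i(U')-\varphi_i(U\cap U').
\end{equation}

Let $i\ge1$ and $Z=U\cap S_i$. By \eqref{eq:family}, $\mathcal A_{i-1}$ preserves $S_i$. So the maps in $A_{i,u}\mathcal A_{i-1}$ send $Z$ into $A_{i,u}S_i$, and these $t$ target spaces are independent. It follows that $\varphi_i(Z)\ge t\varphi_{i-1}(Z)$.

Restriction to $Z$ maps $\mathcal A_i|_U/\mathcal A_{i-1}|_U$ onto $\mathcal A_i|_Z/\mathcal A_{i-1}|_Z$. Therefore
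\begin{equation}\label{eq:gain}
\varphi_i(U)\ge\varphi_{i-1}(U)+(t-1)\varphi_{i-1}(U\cap S_i).
\end{equation}

\emph{Step 3: the potential.} A \emph{filtration} $\mathcal U=(U_x)_{x\in\mathbb Z}$ is a decreasing sequence of subspaces with $U_x=V$ for $x\le0$ and $U_x=0$ for large $x$. Put
\[
\deg\mathcal U=\sum_{x\ge1}\dim U_x,\qquad\Phi_i(\mathcal U)=\sum_{x\in\mathbb Z}t^x\varphi_i(U_x).
\]
The second series converges because $t\ge2$.

Given $\mathcal U$ and $i\ge1$, write $Z_x=U_x\cap S_i$. Define a filtration $\mathcal U'$ by $U'_x=U_x+Z_{x-1}$. Since $U_x\cap Z_{x-1}=Z_x$, we have
\[
\deg\mathcal U'-\deg\mathcal U=\sum_{x\ge1}(\dim Z_{x-1}-\dim Z_x)=\beta .
\]
Write $\varphi=\varphi_{i-1}$. Using \eqref{eq:submod}, a shift of the index, and then \eqref{eq:gain}, we get
\begin{align*}
\Phi_{i-1}(\mathcal U')&\le\sum_xt^x\big(\varphi(U_x)+\varphi(Z_{x-1})-\varphi(Z_x)\big)\\
&=\sum_xt^x\big(\varphi(U_x)+(t-1)\varphi(Z_x)\big)\\
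&\le\Phi_i(\mathcal U).
\end{align*}

Put $C=\sum_{x\le0}t^x$. The filtration of degree zero has $\Phi_m\le C\alpha^2$. Apply the step above for $i=m,m-1,\dots,1$. This produces a filtration of degree $m\beta$ with $\Phi_0\le C\alpha^2$. Its last nonzero term has an index $x_0\ge m\beta/\alpha$. Since $\mathcal A_0$ consists of scalars, $\Phi_0=Ct^{x_0}$. Thus $t^{m\beta/\alpha}\le\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gt}]
For the lower bound, let $P=\Omega\cup E$, with $d_1+1=k+s_1$ cheap nodes in $\Omega$ and $d_2$ expensive nodes in $E$. Let $\Gamma_0$ consist of the checks that vanish on $E$. Its projection onto any $s_1$ components of $\Omega$ is bijective.

For $f\in\Omega$, the space $T_f\cap\Gamma_0$ has dimension at least $\alpha-d_2\beta_2=s_1\beta_1$. The map $\pi_f$ is injective on it, and its other projections have dimension at most $\beta_1$. Apply Lemma~\ref{lem:partial} to $\Gamma_0$ with $t=s_1$, $\beta=\beta_1$ and $m=k-1$.

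For the upper bound, let $a$ be an integer with $s_1\le a\le s$, and put $\ell_a=a^{\lceil n/a\rceil-1}$. An \emph{$a$-block} is a stack of $d_2$ copies of the MSR code \eqref{eq:lwhy} with $k+a-1$ helpers. Repair its $i$th copy from all cheap helpers and from the expensive helpers numbered $i+1,\dots,i+a-s_1$ modulo $d_2$. An $a$-block stores $ad_2\ell_a$ symbols per node. Each cheap helper sends $d_2\ell_a$ symbols, and each expensive helper sends $(a-s_1)\ell_a$.

If $\tau$ is an integer, one $\tau$-block is a GMSR code, because $\tau-s_1=d_2/k'$.

In general, write $\tau=a+\theta$ with $a=\lfloor\tau\rfloor$. Then $s_1\le a<s$, and $\kappa_1\theta$ is an integer. Over a common field, stack $\kappa_1(1-\theta)\ell_{a+1}$ $a$-blocks and $\kappa_1\theta\ell_a$ $(a+1)$-blocks. The result has
\[
\beta_1=\kappa_1d_2\ell_a\ell_{a+1},\qquad\beta_2=\frac{\tau-s_1}{d_2}\beta_1=\frac{\beta_1}{k'},
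\]
and $\alpha=\tau\beta_1$. Finally, $\tau/2\le a\le\tau\le a+1\le\tau^2$, so both $\ell_a$ and $\ell_{a+1}$ are at most $\tau^{2n/\tau}$.
\end{proof}

\subsection{The result for $d_1<k$}
\emph{MDS property.} Fix any $r$ nodes of a base code. Their $r\times r$ block matrix in \eqref{eq:codeB} is the sum of two parts. One is a Vandermonde matrix tensored with the identity, which is invertible and preserves the grading of $V$. The other raises the degree. Multiplying by the inverse of the first part gives the identity plus a nilpotent map. So the block matrix is invertible, and the code is MDS.

\emph{Repair of a base code.} Fix $f$, $K$ and $E$. Let $Z$ be the set of the $r-s$ surviving nodes that are not helpers. Let $K_0$ be the set of nodes in $K$ that have the colour of $f$.

At most $\nu$ nodes outside $K_0$ have the colour of $f$, counting $f$ itself. Their vectors $v_j$ are Vandermonde vectors and hence independent. Nodes of other colours use other summands of $W$. So there is a hyperplane $H\subset W$ that misses $v_f$ and contains $v_j$ for all $j\notin K_0\cup\{f\}$. Put
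\[
S=\bigoplus_i\Lambda^iH\otimes U^{\otimes i},\qquad\dim S=s^{m-1}.
\]
Then $N_{j,t}S\subseteq S$ for all $j\notin K_0\cup\{f\}$. For $i\ge1$ we have $\Lambda^iW=\Lambda^iH\oplus(v_f\wedge\Lambda^{i-1}H)$ and $U^{\otimes i}=\bigoplus_tb_t\otimes U^{\otimes(i-1)}$. Consequently,
\begin{equation}\label{eq:split}
V=S\oplus\bigoplus_{r-s<t<r}N_{f,t}S .
\end{equation}

The helpers in $K_0$ send all of $c_j$, and every other helper sends $c_j|_S$. Consider \eqref{eq:codeB} for $x\in S$. The newcomer knows every term that belongs to a helper.

The equations with $t\le r-s$ form an invertible Vandermonde system in the $r-s+1$ unknowns $c_i(x)$, $i\in Z\cup\{f\}$. They give $c_i|_S$ for these nodes. In an equation with $t>r-s$, the only term still unknown is then $c_f(N_{f,t}x)$. By \eqref{eq:split}, the newcomer obtains all of $c_f$.

\emph{The stack.} We have $\alpha=ws^m$. An expensive helper sends $ws^{m-1}=\alpha/s=\beta_2$ symbols. A cheap helper shares the colour of $f$ in fewer than $\mu$ base codes. It therefore sends at most
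\[
\big(w+(s-1)\mu\big)s^{m-1}=\Big(1+\frac{s-1}{D}\Big)\beta_2\le k'\beta_2
\]
symbols. The number $k'\beta_2$ is an integer because $\kappa_2$ divides $D$.

\emph{First lower bound.} Let $P$ consist of $d_1$ cheap nodes and a set $\Omega$ of $d_2+1=s+k-d_1$ expensive nodes. Regard $\Gamma$ as a space of tuples indexed by $\Omega$. For $f\in\Omega$ we have $\dim\pi_fT_f=s\beta_2$, and $\dim\pi_iT_f\le\beta_2$ for $i\in\Omega\setminus\{f\}$. Apply Lemma~\ref{lem:partial} with $t=s$, $\beta=\beta_2$ and $m=k-d_1-1$. It gives $\alpha\ge s^{(k-d_1-1)/(2s)}$.

\emph{Second lower bound.} This is Lov\'asz's exterior power argument~\cite{lov}; related bounds for repair appear in~\cite{twb,rtge}. Let $P$ consist of $d_2$ expensive nodes and a set $\Omega$ of $d_1+1$ cheap nodes. If $k'<s$, then $\beta_1<\alpha$. For $i,f\in\Omega$, the map $\pi_i$ is thus bijective on $T_f$ exactly when $i=f$.

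Let $\omega_f\in\Lambda^\alpha\Gamma$ be the exterior product of a basis of $T_f$. The linear map $\Lambda^\alpha\pi_i$ is nonzero on $\omega_f$ exactly when $i=f$. So the $\omega_f$ are linearly independent, and
\[
d_1+1\le\binom{s\alpha}{\alpha}\le(3s)^\alpha .
\]
This completes the proof of Theorem~\ref{thm:lt}.\hfill$\square$

\end{document}
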